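# Expressivity Has an Exponential Privacy Price on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noise edge differential privacy requires when a graph of maximum degree $\Delta\ge3$ is represented by its homomorphism densities. The *price* of a set of connected patterns is the optimal worst-case error on sufficiently large graphs, in units of the bounded-degree sensitivity bound for one pattern. For patterns with at most $m$ nodes and $m$ large, trees already have price $2^{\Theta(m)}$. Patterns of treewidth at most $k<m$ have price $2^{\Theta(km)}$ when $\Delta\ge 2k$. As $k$ grows, the optimal variance is $(4/3)^{(1+o(1))E}$, where $E$ is the maximum number of edges in a pattern. The patterns of subgraph $k$-GNNs have at least as many edges, yet their price is at most $8^{m+o(m)}$ for every fixed $k$. We also show that the $\sqrt d$ overhead of adding independent noise to $d$ densities has the optimal exponent, even for trees with $O(\log d)$ nodes and inputs that are large forests of maximum degree three. Our lower bounds apply to all private mechanisms, and unbiased Gaussian noise attains the price up to a constant factor.

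## 1 Introduction

We study how far the accuracy of private homomorphism embeddings can be improved. Anonymous (n.d.) represents a graph by $d$ homomorphism densities with independent Gaussian noise. Drawing the patterns from a suitable class gives, in expectation, the expressive power of a chosen graph neural network (GNN). For graphs with a public degree bound, such as molecules, their Theorem 4.5 supplies a small sensitivity bound for each density. Their Proposition 4.9 and Table 1 then compare architectures by the maximum number of edges in a pattern.

These results bound the noise of one mechanism, and the comparison treats $d$ as a constant. The noise grows as $\sqrt d$, however, and each class in question has exponentially many patterns on $m$ nodes. The densities of these patterns are strongly related, so a better mechanism might release all of them at little more than the cost of one. We ask *how much noise is necessary to retain the information in a whole pattern class*.

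On bounded-degree graphs, we answer this question for every class in their table, up to constants in the exponent. The obstruction is that a sparse graph can contain many different components, and the effect of an edge on the embedding depends on the component that holds it. We construct components whose edges move the embedding in exponentially many directions, all of which a private mechanism must hide.

**Main contributions.** All results concern connected patterns and a degree bound $\Delta\ge3$. The lower bounds require sufficiently many nodes in the input.

- **(i)** We prove that trees require exponential noise, and that the exponent in the $\sqrt d$ overhead cannot be improved (Theorem 4.2).
- **(ii)** For treewidth $k$ and $\Delta\ge2k$, we find the optimal base of the exponential as $k\to\infty$. Each possible pattern edge multiplies the optimal variance by $4/3$, whereas independent noise pays a factor of $2$ (Theorem 4.5).
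- **(iii)** We show that edge counts do not order architectures by their price. For subgraph $k$-GNNs, the exponential rate in $m$ is bounded independently of $k$ (Theorem 4.6).

## 2 Related Work

Homomorphism counts characterize color refinement and its higher-order versions (Dvořák, 2010; Dell et al., 2018), as well as many GNN architectures (Zhang et al., 2024; Paolino et al., 2024; Gai et al., 2025). Welke et al. (2023) introduced completeness in expectation, and Anonymous (n.d.) combined it with differential privacy (DP). Private counting of a fixed pattern has been studied through smooth and restricted sensitivity (Nissim et al., 2007; Karwa et al., 2011; Blocki et al., 2013), and recently in the local model (Hu et al., 2026; Chen & Peng, 2026). The closest lower bounds for many graph counts concern triangle-motif cuts (Peng & Xu, 2025) and range subgraph counts (Chen et al., 2026). Those queries fix a pattern and vary a set of named nodes. Ours vary the pattern and are invariant under isomorphism. We know of no earlier lower bound for releasing the pattern classes considered here.

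Our tools come from the theory of linear queries. There, correlated Gaussian noise and the factorization norm $\gamma_2$ describe the optimal error (Li et al., 2010; Nikolov et al., 2013; Edmonds et al., 2020; Nikolov & Tang, 2024), and Kasiviswanathan et al. (2010) prove lower bounds for conjunctions. Theorem 4.1 adapts this theory to our nonlinear queries, and Proposition 4.3 adapts the projection mechanism of Nikolov et al. (2013). The constant $2/\sqrt3$ arises from a tensor power of a small matrix, as in the discrepancy of Boolean subcubes (Matoušek et al., 2020). The proof of Theorem 4.6 dominates many product measures by a few, in the spirit of de Finetti reductions (Christandl et al., 2009). Our contribution is to determine the growth of the factorization norm for homomorphism counts.

## 3 Preliminaries

### 3.1 Graphs and homomorphism embeddings

Graphs are finite and simple, with $v(F)$ nodes and $e(F)$ edges. Let $\mathcal G_{n,\Delta}$ be the set of graphs on $[n]$ with maximum degree at most $\Delta$. A *pattern* is a connected graph with at least one edge. We write $\hom(F,G)$ for the number of edge-preserving maps from $F$ to $G$. For a class $\mathcal F$, let $\mathcal F_m$ list its patterns with at most $m$ nodes, up to isomorphism.

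Once two nodes of a pattern have been placed, connectivity leaves at most $\Delta$ choices for each further node. Changing one edge therefore changes $\hom(F,G)$ by at most
$$S_\Delta(F)=2e(F)\,\Delta^{v(F)-2}. \tag{1}$$
This is the bound of Anonymous (n.d., Theorem 4.5), and it is our unit of error.

**Definition 3.1 (Normalized embedding).** For a list $\boldsymbol F=(F_1,\dots,F_d)$ of patterns, possibly with repetitions, let $\boldsymbol h(G)_i=\hom(F_i,G)/S_\Delta(F_i)$. An *increment* is a vector
$$\boldsymbol g(H,e)=\boldsymbol h(H)-\boldsymbol h(H-e)\in[0,1]^d,$$
where $H$ is a graph of any order with maximum degree at most $\Delta$, and $e\in E(H)$.

Since $n$ is public, releasing $\boldsymbol h(G)$ is equivalent to releasing the densities $\hom(F_i,G)/n^{v(F_i)}$. There are finitely many increments, because their $i$-th entries are multiples of $1/S_\Delta(F_i)$.

### 3.2 Differential privacy

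Two graphs in $\mathcal G_{n,\Delta}$ are *neighboring* if they differ in one edge. A mechanism is $(\rho,\omega)$-tCDP if its output laws on neighboring graphs have Rényi divergence of order $\alpha$ at most $\rho\alpha$, for all $\alpha\in(1,\omega)$ (Bun et al., 2018). Throughout, $0<\rho\le1$, $\omega>1$ and $\Delta\ge3$. We require privacy only within $\mathcal G_{n,\Delta}$. Our lower bounds thus also cover mechanisms that are private on all graphs.

**Definition 3.2 (Error).** For a mechanism $\mathcal M$ with values in $\mathbb R^d$, put $\xi=\mathcal M(G)-\boldsymbol h(G)$ and
$$\operatorname{err}_{\max}(\mathcal M)=\max_{G\in\mathcal G_{n,\Delta}}\max_i\big(\mathbb E\,\xi_i^2\big)^{1/2},\qquad
\operatorname{err}_{\rm avg}(\mathcal M)=\max_{G\in\mathcal G_{n,\Delta}}\Big(\frac1d\sum_i\mathbb E\,\xi_i^2\Big)^{1/2}.$$

**Definition 3.3 (Price).** The price of $\boldsymbol F$ is
$$\gamma(\boldsymbol F,\Delta)=\min\Big\{\max_i\sqrt{\Sigma_{ii}}\ :\ \Sigma\succeq \boldsymbol g\boldsymbol g^\top\text{ for every increment }\boldsymbol g\Big\}.$$

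The choice $\Sigma=dI$ corresponds to independent noise calibrated to (1), and shows that $\gamma\le\sqrt d$.

## 4 The Price of Expressivity

We first justify Definition 3.3 and then estimate the price of each pattern class. The proofs are in Appendix B.

### 4.1 Optimal private embeddings

**Theorem 4.1.** *Let $\boldsymbol F$ be a list of patterns, and let $\Sigma$ attain $\gamma=\gamma(\boldsymbol F,\Delta)$.*

*(a) For every $n$, the mechanism $\boldsymbol h(G)+\mathcal N(0,\Sigma/(2\rho))$ is unbiased and $(\rho,\omega)$-tCDP on $\mathcal G_{n,\Delta}$, with $\operatorname{err}_{\max}=\gamma/\sqrt{2\rho}$.*

*(b) For all $n\ge n_0(\boldsymbol F,\Delta,\rho)$, every $(\rho,\omega)$-tCDP mechanism on $\mathcal G_{n,\Delta}$ has $\operatorname{err}_{\max}\ge\gamma/(8\sqrt\rho)$.*

The mechanism in (a) preserves expressivity in expectation for the listed patterns. Part (b) allows bias, smooth sensitivity, and any estimate computed from a sample of patterns. It also holds under $(\epsilon,\delta)$-DP for every $\epsilon\ge0$ and $\delta<1$, with $1/(8\sqrt\rho)$ replaced by $\frac12\sqrt{e^{-\epsilon}(1-\delta)}$.

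### 4.2 Trees

Trees correspond to message-passing networks (MPNNs), the least expressive architecture we consider. They already force nearly the whole overhead of independent noise.

**Theorem 4.2.** *For every $\eta\in(0,1/2)$ there are integers $q,C\ge2$ with the following property. For all $\Delta\ge3$ and $r\ge1$, there is a list $\boldsymbol F$ of $d=q^r$ trees, each with at most $Cr$ nodes and radius at most $\log_2r+C$, such that*
$$\gamma(\boldsymbol F,\Delta)\ge d^{1/2-\eta}/C.$$
*Moreover, if $n\ge\Delta^Crd/\sqrt\rho$, every $(\rho,\omega)$-tCDP mechanism on $\mathcal G_{n,\Delta}$ has*
$$\operatorname{err}_{\rm avg}\ge \frac{d^{1/2-\eta}}{8C\sqrt\rho}.$$
*For $\Delta\le5$, the hard inputs are forests.*

The dependence on $n$ is also nearly optimal.

**Proposition 4.3.** *For every list of $d$ patterns and every $n\ge2$, some $(\rho,\omega)$-tCDP mechanism on $\mathcal G_{n,\Delta}$ has $\operatorname{err}_{\rm avg}=O\big(\sqrt{\min\{d,\Delta n\log n\}/\rho}\big)$.*

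Thus, for fixed $\Delta$ and $\rho$, the optimal average error for the worst list of at most $d$ patterns is $\min\{d,n\}^{1/2\pm o(1)}$. Trees alone attain this exponent.

Trees of radius at most $L$ describe $L$ rounds of color refinement, and hence $L$ message-passing layers (Dvořák, 2010; Dell et al., 2018). Their price is doubly exponential in $L$.

**Corollary 4.4.** *Fix $\Delta\ge3$, and let $\gamma_L$ be the supremum of the prices of finite lists of trees of radius at most $L$. Then $\log\log\gamma_L=\Theta(L)$ as $L\to\infty$.*

### 4.3 Bounded treewidth and subgraph GNNs

Let $\mathcal W^k$ be the class of graphs of treewidth at most $k$.

**Theorem 4.5.** *Let $1\le k<m$, and let $E=km-k(k+1)/2$ be the maximum number of edges in $\mathcal W^k_m$. Then*
$$\frac{(4/3)^{(E-m+1)/2}}{2E\,(4k)^{m-2}}\ \le\ \gamma(\mathcal W^k_m,\Delta)\ \le\ 2E\sqrt m\,(4k)^m\,(4/3)^{E/2},$$
*where the lower bound assumes $\Delta\ge2k$ and the upper bound holds for every $\Delta$.*

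Since $E\ge km/2$, this gives $\gamma^2=(4/3)^{(1+o(1))E}$ as $k\to\infty$, uniformly over $m>k$ and $\Delta\ge2k$. The class has at least $2^{(1-o(1))E}$ patterns (Appendix B.3), so the optimal noise is exponentially smaller than independent noise. Taking $k=m-1$ shows that all patterns with at most $m$ nodes have price $(4/3)^{m^2/4\pm O(m\log m)}$ when $\Delta\ge2m$.

For treewidth, the maximum number of edges is therefore the right parameter, though it enters exponentially. This fails for the class $\mathcal A^k$ associated with subgraph $k$-GNNs, whose members become forests after deleting at most $k$ nodes.

**Theorem 4.6.** *For all $k\ge1$, $m\ge2$ and $\Delta$,*
$$\gamma(\mathcal A^k_m,\Delta)\le 8^m\,m\,(2m^2+1)^{3k^2}\,(4^k+1)^{4^k/2}.$$

For example, let $\Delta\ge120$ and $m\to\infty$. By Theorems 4.5 and 4.6, treewidth $60$ is exponentially more expensive than $\mathcal A^k$ for *every* fixed $k$, however many more edges the patterns of $\mathcal A^k$ have.

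**Corollary 4.7.** *There is an absolute constant $m_0$ such that the prices in Table 1 hold for all $m\ge m_0$ and $\Delta\ge3$, under the listed conditions. All implied constants are absolute.*

Table 1: Prices of the classes in Table 1 of Anonymous (n.d.).

| GNN | Pattern class | Maximum $e(F)$ | Price | Conditions |
|---|---|---|---|---|
| MPNNs | Trees | $m-1$ | $2^{\Theta(m)}$ | |
| $r$-$\ell$MPNNs | Fan-cactus graphs | at most $2m-3$ | $2^{\Theta(m)}$ | |
| Spectral invariant GNNs | Parallel trees | $2m-3$ | $2^{\Theta(m)}$ | |
| Subgraph $k$-GNNs | $\mathcal A^k$ | $(k+1)m-O(k^2)$ | $2^{\Theta(m)}$ | $m\ge k4^k$ |
| $k$-FGNNs | $\mathcal W^k$ | $km-k(k+1)/2$ | $2^{\Theta(km)}$ | $m>k$, $\Delta\ge2k$ |

## 5 Conclusion

On large graphs with a degree bound $\Delta\ge3$, releasing all densities of any class in Table 1 requires exponentially more noise than releasing one. For high treewidth and $\Delta\ge 2k$, correlated noise reduces the variance factor per pattern edge from $2$ to $4/3$, and no mechanism asymptotically does better. For subgraph $k$-GNNs, it removes the growth of the exponential rate with $k$.

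**Limitations.** Our results are worst-case and asymptotic. The constant in the exponent for trees is very small, so we draw no conclusion about embeddings with a few dozen patterns. The unit (1) is much smaller than the sensitivity on unrestricted graphs, and our lower bounds do not concern that larger scale. We make no claim of computational efficiency.

**Future work.** The exact exponential rate for trees remains open, as does the price of treewidth $k$ when $k$ is much larger than $\Delta$.

## References

Anonymous. On the trade-off between expressivity and privacy in graph representation learning. Manuscript under double-blind review, n.d.

J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In *ITCS*, 2013.

M. Bun, C. Dwork, G. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. In *STOC*, 2018.

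X. Chen, R. Bai, and P. Peng. Differentially private range subgraph counting. arXiv:2606.08179, 2026.

X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

M. Christandl, R. König, and R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. *Physical Review Letters*, 102, 2009.

H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018.

Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64, 2010.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

J. Gai, Y. Du, B. Zhang, H. Maron, and L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. In *ICLR*, 2025.

Y. Hu, K. Wang, and W. Dong. Acyclic graph pattern counting under local differential privacy. arXiv:2603.19671, 2026.

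V. Karwa, S. Raskhodnikova, A. Smith, and G. Yaroslavtsev. Private analysis of graph structure. *PVLDB*, 4, 2011.

S. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*, 2010.

C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. In *PODS*, 2010.

J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.

A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In *STOC*, 2013.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In *ITCS*, 2024.

K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

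R. Paolino, S. Maskey, P. Welke, and G. Kutyniok. Weisfeiler and Leman go loopy: A new hierarchy for graph representational learning. In *NeurIPS*, 2024.

P. Peng and H. Xu. Differentially private synthetic graphs preserving triangle-motif cuts. arXiv:2507.14835, 2025.

P. Welke, M. Thiessen, F. Jogl, and T. Gärtner. Expectation-complete graph representations with homomorphisms. In *ICML*, 2023.

B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, and L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. In *ICLR*, 2024.

## A Additional Preliminaries

For a matrix $M$, let $\gamma_2(M)$ be the minimum of $\max_i\|a_i\|_2\cdot\max_j\|b_j\|_2$ over all factorizations $M_{ij}=\langle a_i,b_j\rangle$.

For $\Sigma\succeq0$, the inequality $\Sigma\succeq gg^\top$ holds exactly when $g=\Sigma^{1/2}b$ for some $\|b\|_2\le1$. Hence a matrix $\Sigma$ that dominates every column in this sense gives a factorization, with the rows of $\Sigma^{1/2}$ as the $a_i$. Conversely, if all $\|b_j\|_2\le1$, the Gram matrix of the $a_i$ is such a $\Sigma$. The price is therefore the $\gamma_2$ norm of the *increment matrix*, whose columns are the increments.

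**Lemma A.1.** *The following statements hold, and remain true with rows in place of columns.*

*(i) If every column of $M'$ is a linear combination of columns of $M$, with coefficients of $\ell_1$ norm at most $W$, then $\gamma_2(M')\le W\gamma_2(M)$.*

*(ii) If the columns of $M$ are split into $K$ blocks, each of norm at most $a$, then $\gamma_2(M)\le a\sqrt K$.*

*Proof.* For (i), take the same combinations of the vectors $b_j$. For (ii), factor the blocks in mutually orthogonal spaces, with row vectors of norm at most $a$ and column vectors of norm at most one. Then add the $K$ vectors belonging to each row. The definition of $\gamma_2$ is symmetric under transposition. ∎

## B Missing Proofs

### B.1 Optimal private embeddings

**Lemma B.1.** *Let $H_1,\dots,H_N$ have maximum degree at most $\Delta$, let $e_j\in E(H_j)$, and put $\boldsymbol g_j=\boldsymbol g(H_j,e_j)$. Suppose that $n\ge\rho^{-1/2}\sum_jv(H_j)$. There is a distribution on $\mathcal G_{n,\Delta}$ under which every $(\rho,\omega)$-tCDP mechanism of finite error satisfies*
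$$\mathbb E\,\xi\xi^\top\succeq\frac1{64\rho}\,\boldsymbol g_j\boldsymbol g_j^\top\qquad\text{for all }j.$$

*Proof.* Let $\beta$ be the largest total variation distance between the outputs on neighboring graphs. Letting $\alpha\downarrow1$ and applying Pinsker's inequality gives $\beta\le\sqrt{\rho/2}$. Put $t=\lfloor\rho^{-1/2}\rfloor\ge1/(2\sqrt\rho)$.

Draw $\sigma\in\{0,1\}^N$ uniformly. The input is a disjoint union which, for each $j$, contains $t$ copies of $H_j$ if $\sigma_j=1$ and $t$ copies of $H_j-e_j$ otherwise. We pad it with isolated nodes. Counts of connected patterns add over components, so switching $\sigma_j$ from $0$ to $1$ adds $t\boldsymbol g_j$ to $\boldsymbol h$.

Fix $j$, all other bits, and $y\in\mathbb R^d$. Let $G_0,G_1$ be the two possible inputs, let $P_b$ be the law of $\langle y,\mathcal M(G_b)-\boldsymbol h(G_0)\rangle$, and put $\theta=t\langle y,\boldsymbol g_j\rangle$. The common part $P_0\wedge P_1$ has mass at least $1-t\beta$. The conditional expectation of $\langle y,\xi\rangle^2$ is therefore at least
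$$\int\frac{z^2+(z-\theta)^2}{2}\,d(P_0\wedge P_1)(z)\ \ge\ \frac{(1-t\beta)\,t^2}{4}\,\langle y,\boldsymbol g_j\rangle^2. \tag{2}$$
Now use $1-t\beta\ge1-1/\sqrt2>1/4$ and average over the other bits. ∎

*Proof of Theorem 4.1.* For (a), write an increment as $\Sigma^{1/2}b$ with $\|b\|_2\le1$. The two output laws are the images of $\mathcal N(0,I/(2\rho))$ and $\mathcal N(b,I/(2\rho))$ under one affine map. Their Rényi divergence in either direction is thus at most $\alpha\rho\|b\|_2^2\le\alpha\rho$. Unbiasedness and the error are immediate.

For (b), apply Lemma B.1 with one pair $(H_j,e_j)$ for each increment. Then $64\rho\,\mathbb E\,\xi\xi^\top$ is feasible in Definition 3.3, so one of its diagonal entries is at least $\gamma^2$. Some input attains at least this average.

Under $(\epsilon,\delta)$-DP, neighboring output laws satisfy $Q(A)+P(A^c)\ge e^{-\epsilon}(1-\delta)$ for every event $A$. Hence $1-\beta\ge e^{-\epsilon}(1-\delta)$, and (2) with $t=1$ gives the stated variant. ∎

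Both of our constructions use the following certificate.

**Lemma B.2.** *Let $x$ range over a finite probability space, and let $\phi_1,\dots,\phi_d$ be orthonormal functions of $x$. Suppose that $\Sigma\succeq\boldsymbol g(x)\boldsymbol g(x)^\top$ for all $x$, and put $a_i=\mathbb E_x[\phi_i(x)g_i(x)]$. Then*
$$\max_i\Sigma_{ii}\ge\sum_ia_i^2\qquad\text{and}\qquad\sum_i\Sigma_{ii}\ge\Big(\sum_ia_i\Big)^2.$$

*Proof.* For $c\in\mathbb R^d$, put $y(x)_i=c_i\phi_i(x)$. Orthonormality and Jensen's inequality give
$$\sum_ic_i^2\Sigma_{ii}=\mathbb E_x\,y(x)^\top\Sigma\,y(x)\ge\mathbb E_x\langle y(x),\boldsymbol g(x)\rangle^2\ge\Big(\sum_ic_ia_i\Big)^2.$$
Take $c_i=a_i$ for the first claim and $c_i=1$ for the second. ∎

We will choose the $\phi_i$ so that *every homomorphism contributes nonnegatively to $a_i$*. It then suffices to exhibit some useful homomorphisms, and we need no control over the others. This is essential for trees, which can fold in many ways.

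### B.2 Trees

*Proof of Theorem 4.2.* Choose $q=2^p$ with $q^\eta\ge4000$. Put
$$w=300q,\qquad b=\lfloor\Delta/3\rfloor\ge\Delta/5,\qquad z_j=10jw\quad(j\in[q]).$$
We build a host graph with $r$ parts, each storing $q$ bits at different depths. A single path is likely to pass a bit without touching it, while a large bundle of paths is likely to touch it. A tree pattern can therefore select one bit in each part.

**The host.** Take a rooted binary tree with $r$ leaves, $2r-1$ nodes and depth $\lceil\log_2r\rceil$, and call it the *skeleton*. Replace each of its nodes by $b$ copies and each edge by a complete bipartite graph. Join one copy of the root to a new node, by an edge $e^*$.

At every copy of every leaf, hang a tree of depth $40qw$. In this tree, the copy has depth $0$ and has $b$ children. Every other node above the last level has $\Delta-1$ children. The resulting graph $H$ has maximum degree at most $\Delta$ and at most $r\Delta^{40qw+3}$ nodes. It is a tree when $\Delta\le5$.

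For $i\in[r]$ and $j\in[q]$, we define an edge class $B_{ij}$ in the trees hung at the copies of leaf $i$. Below each node of depth $z_j+w$ there are $(\Delta-1)^w$ edges between depths $z_j+2w-1$ and $z_j+2w$. Put $\lceil(\Delta-1)^w2^{-w}\rceil$ of them into $B_{ij}$. The chosen fraction lies in $[2^{-w},2^{1-w}]$.

**The patterns.** Let $\kappa=1-2/\Delta\in[1/3,1)$ and $\ell_j=\lceil(z_j-1)/\kappa\rceil$, so that $1+\ell_j\le30qw$. For $\boldsymbol j=(j_1,\dots,j_r)\in[q]^r$, build $T_{\boldsymbol j}$ from the skeleton as follows. Attach a new node $o$ to the root. At leaf $i$, attach a path with $1+\ell_{j_i}$ edges, called the *stem*. At the end of each stem, attach $8^w$ paths with $3w$ edges, called *probes*.

Choose an integer $C\ge40qw+3$, depending only on $q$, such that every $T_{\boldsymbol j}$ has at most $Cr$ nodes and radius at most $\log_2r+C$.

**Claim.** *At least $1000^{-r}\Delta^{v(T_{\boldsymbol j})-2}$ homomorphisms $T_{\boldsymbol j}\to H$ use $e^*$ and meet exactly the classes $B_{1j_1},\dots,B_{rj_r}$.*

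To prove the claim, give each node of $H$ exactly $\Delta$ slots, one for each neighbor and the rest empty. Map $o$ to the new node of $H$ and the root to the other endpoint of $e^*$. Each further pattern node independently chooses a uniform slot at the image of its parent, and the process fails if that slot is empty. Every homomorphism with the prescribed first edge has probability $\Delta^{-(v(T_{\boldsymbol j})-2)}$.

With probability $(b/\Delta)^{2r-2}\ge25^{-r}$, every skeleton node is mapped to one of its own copies. Given such a placement, the $r$ stems with their probes are independent. Consider leaf $i$ and write $j=j_i$.

The first step of the stem enters the hanging tree with probability $b/\Delta\ge1/5$. Condition on this. Until it returns to $0$, the depth follows a walk on $\mathbb Z$ that starts at $1$, increases with probability $1-1/\Delta$, and otherwise decreases. We exclude three events.

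1. The walk ever reaches $0$. This has probability $1/(\Delta-1)\le1/2$.
2. After $\ell_j$ steps, the walk lies outside $[z_j-w,z_j+w]$. Its mean $1+\kappa\ell_j$ lies in $[z_j,z_j+1]$, and its variance is at most $30qw=w^2/10$. By Chebyshev's inequality, the probability is at most $w^2/(10(w-1)^2)\le1/8$.
3. The stem uses a class edge before returning to depth $0$. Given the sequence of depths, each traversed edge is uniform on its level of the hanging tree, by symmetry. The probability is therefore at most $(w^2/10)\,2^{1-w}\le1/8$.

With probability at least $1/4$, none of these events occurs. In that case, each probe descends directly to depth $z_j+2w$ with probability at least $(2/3)^{3w}$. Given that it does, it crosses an edge of $B_{ij}$ with probability at least $2^{-w}$. Since $(2/3)^3/2>1/8$, at least one of the $8^w$ probes meets $B_{ij}$ with probability at least $1-1/e>1/2$.

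All probes stay between depths $z_j-4w$ and $z_j+4w$. This range contains no empty slot and no other class. Each leaf therefore succeeds with probability at least $\frac15\cdot\frac14\cdot\frac12=\frac1{40}$. Multiplying by $25^{-r}$ proves the claim.

**The certificate.** Identify $[q]$ with $\mathbb F_2^p$. For uniform $x\in(\mathbb F_2^p)^r$, put
$$\chi_{ij}(x)=(-1)^{\langle j,x_i\rangle},\qquad\phi_{\boldsymbol j}=\prod_{i=1}^r\chi_{ij_i}.$$
The $d=q^r$ functions $\phi_{\boldsymbol j}$ are distinct characters, so they are orthonormal. Obtain $H_x$ from $H$ by deleting every class $B_{ij}$ with $\chi_{ij}(x)=-1$, and let $\boldsymbol g(x)=\boldsymbol g(H_x,e^*)$.

Consider a homomorphism into $H$ that meets exactly the classes indexed by $J\subseteq[r]\times[q]$. The indicator that it survives in $H_x$ is
$$\prod_{(i,j)\in J}\frac{1+\chi_{ij}(x)}2.$$
This is a nonnegative combination of characters, so its inner product with $\phi_{\boldsymbol j}$ is nonnegative. For the homomorphisms in the claim, the inner product is at least $2^{-r}$. Summing over all homomorphisms that use $e^*$ and dividing by (1) gives
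$$a_{\boldsymbol j}=\mathbb E_x[\phi_{\boldsymbol j}(x)g_{\boldsymbol j}(x)]\ge\frac{2000^{-r}}{2Cr}.$$
By Lemma B.2, every $\Sigma$ that dominates all $\boldsymbol g(x)\boldsymbol g(x)^\top$ satisfies
$$\Big(\frac1d\operatorname{tr}\Sigma\Big)^{1/2}\ge\frac{\sqrt d\;2000^{-r}}{2Cr}\ge\frac{2^r}{2Cr}\,d^{1/2-\eta}\ge\frac{d^{1/2-\eta}}C.$$
This bounds the price. For the average error, apply Lemma B.1 to the $d$ graphs $H_x$, each with at most $r\Delta^C$ nodes, and take $\Sigma=64\rho\,\mathbb E\,\xi\xi^\top$. When $H$ is a tree, all inputs in that lemma are forests. ∎

*Proof of Proposition 4.3.* Release $Y=\boldsymbol h(G)+\sigma Z$, where $Z\sim\mathcal N(0,I)$ and $\sigma^2=d/(2\rho)$. This is private by the proof of Theorem 4.1(a), and it gives the bound in terms of $d$.

For the other bound, output the point $\hat y$ nearest to $Y$ among the $K\le(n+1)^{\Delta n}$ vectors $\boldsymbol h(G')$ with $G'\in\mathcal G_{n,\Delta}$. The error $\xi=\hat y-\boldsymbol h(G)$ satisfies $\|\xi\|_2^2\le2\sigma\langle Z,\xi\rangle$. If $\xi\ne0$, its direction is one of at most $K$ fixed unit vectors. The expected maximum of $K$ squared standard Gaussians is $O(\log 2K)$. Hence $\mathbb E\|\xi\|_2^2/d=O(\sigma^2\log(2K)/d)=O(\Delta n\log n/\rho)$. ∎

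*Proof of Corollary 4.4.* For the lower bound, apply Theorem 4.2 with $\eta=1/4$ and $r=2^{L-C}$. For the upper bound, an increment depends only on the subgraph within distance $2L$ of the changed edge. This subgraph has $\Delta^{O(L)}$ nodes, so there are at most $2^{\Delta^{O(L)}}$ increments. Take $\Sigma=\sum_{\boldsymbol g}\boldsymbol g\boldsymbol g^\top$. ∎

### B.3 Bounded treewidth

*Proof of Theorem 4.5.* **Lower bound.** Let $Q$ be the graph on $[m]$ in which distinct $i,j$ are adjacent when $|i-j|\le k$. It has treewidth $k$, maximum degree at most $2k$, and $E$ edges. It consists of the path $1,2,\dots,m$ and $s=E-m+1$ *chords*. For a set $A$ of chords, let $F_A$ be the path together with $A$. By Lemma A.1(i), the price of the list $(F_A)_A$ is at most that of $\mathcal W^k_m$.

Replace each node of $Q$ by $b=\lfloor\Delta/(2k)\rfloor\ge\Delta/(4k)$ copies and each edge by a complete bipartite graph. The resulting host $H$ has maximum degree at most $\Delta$. Fix an edge $e^*$ between a copy of $1$ and a copy of $2$. For each chord $c$, draw an independent bit $x_c$ with $\Pr[x_c=1]=2/3$. Obtain $H_x$ by deleting the copies of all chords with $x_c=0$, and let $\boldsymbol g(x)=\boldsymbol g(H_x,e^*)$.

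Define two functions of one bit by
$$\varphi_0(0)=\sqrt2,\quad\varphi_0(1)=1/\sqrt2,\qquad\varphi_1(0)=-1,\quad\varphi_1(1)=1.$$
They are orthonormal under this distribution, and
$$\mathbb E\,\varphi_0(x_c)=\frac{2\sqrt2}3,\quad\mathbb E\,x_c\varphi_0(x_c)=\frac{\sqrt2}3,\quad\mathbb E\,\varphi_1(x_c)=\frac13,\quad\mathbb E\,x_c\varphi_1(x_c)=\frac23. \tag{3}$$
The products $\phi_A(x)=\prod_{c\in A}\varphi_1(x_c)\prod_{c\notin A}\varphi_0(x_c)$ are therefore orthonormal.

A homomorphism into $H$ that uses copies of exactly the chords in $J$ survives in $H_x$ with indicator $\prod_{c\in J}x_c$. All four numbers in (3) are positive, so this indicator has positive inner product with every $\phi_A$. There are $b^{m-2}$ homomorphisms from $F_A$ that send each node to one of its own copies and $\{1,2\}$ onto $e^*$. Each has $J=A$. Thus
$$a_A=\mathbb E_x[\phi_A(x)g_A(x)]\ge\frac1{2E(4k)^{m-2}}\Big(\frac23\Big)^{|A|}\Big(\frac{2\sqrt2}3\Big)^{s-|A|}.$$
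Lemma B.2 and the binomial theorem give
$$\gamma^2\ge\sum_Aa_A^2\ge\frac{(4/9+8/9)^s}{\big(2E(4k)^{m-2}\big)^2},$$
as required.

This family also gives the count used in Section 4.3. An isomorphism type occurs among the $F_A$ at most as often as it has directed Hamiltonian paths. Hence there are at least $2^s/(m(2k)^m)$ types.

**Upper bound.** Let $Z_s$ be the inclusion matrix, with entries $\mathbf 1[A\subseteq X]$ for $A,X\subseteq[s]$. The columns of $Z_1$ are $(1,0)^\top$ and $(1,1)^\top$. For either column $g$, direct calculation gives
$$\begin{pmatrix}4/3&2/3\\2/3&4/3\end{pmatrix}\succeq gg^\top.$$
Taking tensor powers yields $\gamma_2(Z_s)\le(4/3)^{s/2}$.

Every pattern of treewidth at most $k$ is a spanning subgraph of a graph $Q$ that is either a $k$-tree or a clique on at most $k$ nodes. A $k$-tree on $m'$ nodes is specified by a plane tree of bags of size $k+1$, together with the node that each non-root bag drops from its parent. There are thus at most $(4(k+1))^{m'}$ choices of $Q$ on $m'$ nodes. The number of spanning trees of $Q$ is at most the product of its degrees, which is at most $(2k)^{m'}$.

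Assign to each $F\in\mathcal W^k_m$ a pair $(Q,T)$, with $T$ a spanning tree and $T\subseteq F\subseteq Q$. This splits the rows of the increment matrix into at most $m(16k^2)^m$ blocks.

Fix a block on $m'$ nodes. Its rows are indexed by sets $A\subseteq E(Q)\setminus E(T)$, and
$$\hom(T+A,G)=\sum_{\psi:T\to G}\mathbf 1[A\subseteq X(\psi,G)].$$
Here the sum is over homomorphisms, and $X(\psi,G)$ consists of the edges of $E(Q)\setminus E(T)$ that $\psi$ maps to edges of $G$.

When we pass from $H$ to $H-e$, a term can change or disappear only if $\psi$ sends an edge of $Q$ onto $e$. At most $2E\Delta^{m'-2}$ homomorphisms $T\to H$ do so. Each contributes one column of an inclusion matrix with $s\le E$, or the difference of two columns. Since $S_\Delta(F)\ge2\Delta^{m'-2}$, Lemma A.1(i) bounds the norm of the block by $2E(4/3)^{E/2}$. Lemma A.1(ii) completes the proof. ∎

### B.4 Subgraph GNNs

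*Proof of Theorem 4.6.* The lower bound in Appendix B.3 gives each pattern node its own region of the host. Here, all nodes adjacent to the $k$ deleted nodes must map into the same $k$ neighborhoods. We use this to control them with one product measure.

**Step 1: pinning an edge.** For an edge $e=uu'$ of $H$, write $H^1=H$ and $H^0=H-e$. A *pinned pattern* $P$ is a pattern with a label in $\{0,1\}$ on each edge, and with a distinguished ordered edge $(a,a')$ of label $1$. Let $N(P;H,u,u')$ count the maps that send $(a,a')$ to $(u,u')$ and every edge of label $\lambda$ to an edge of $H^\lambda$.

Order the edges of $F$, and classify the homomorphisms that use $e$ by the first edge mapped onto $e$ and its orientation. Giving label $0$ to the earlier edges and label $1$ to the others writes $\hom(F,H)-\hom(F,H-e)$ as a sum of $2e(F)$ pinned counts. Each row of the increment matrix is thus an average of rows of the matrix
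$$N(P;H,u,u')/\Delta^{v(P)-2}. \tag{4}$$
By Lemma A.1(i), it suffices to bound the norm of (4), which has finitely many distinct columns.

**Step 2: grouping the rows.** For a pinned pattern with underlying graph $F\in\mathcal A^k_m$, choose $U$ with $|U|\le k$ such that $F-U$ is a forest. Let $R$ consist of $a$, $a'$, and the nodes of one shortest path from $a$ to each member of $U$. Then $F[R]$ is connected. A shortest path contains at most three neighbors of any given node, so at most $k(3k+2)\le5k^2$ edges of $F[R]$ meet $U$.

Let $Z$ be the set of nodes outside $R$ with a neighbor in $U$. Extend $F-U$ to a spanning tree $T$ of $F$. The *shape* of $P$ is the graph $T\cup F[R]$, together with its edge labels and the data $a,a',U,R,Z$, up to isomorphism.

There are at most $4^m$ choices for $T$, and $2^m$ for its labels. There are at most $4^m$ partitions of its nodes into $U$, $R\setminus U$, $Z$ and the rest, and $m^2$ choices for $(a,a')$. At most $5k^2$ labeled edges remain to be specified. The number of shapes is therefore at most
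$$32^m\,m^2\,(2m^2+1)^{5k^2}. \tag{5}$$

Fix a shape, with node set $V$. Every edge of $P$ outside the shape joins $Z$ to $U$. Thus $P$ is specified by nonempty sets $c_z\subseteq U\times\{0,1\}$ for $z\in Z$, where $c_z$ records all labeled edges from $z$ to $U$.

**Step 3: a dominating product measure.** Fix a column $(H,u,u')$. Since $F[R]$ is connected and belongs to the shape, at most $\Delta^{|R|-2}$ maps $y:R\to V(H)$ respect its pin and labels. Fix such a map. Give each host node $p$ the type
$$\tau(p)=\{(x,\lambda)\in U\times\{0,1\}: y(x)p\in E(H^\lambda)\}.$$
There are fewer than $K=4^k$ nonempty types. For each of them, let $\mu(\tau)$ be the number of host nodes of that type, divided by $\Delta$. The degree bound gives
$$\sum_{\tau\supseteq c}\mu(\tau)\le1\qquad\text{for every nonempty }c. \tag{6}$$

For a tuple $\boldsymbol\tau=(\tau_z)_{z\in Z}$ of nonempty types, count the label-respecting homomorphisms of the shape that extend $y$ and send each $z$ to a node of type $\tau_z$. Let $\nu(\boldsymbol\tau)$ be this count divided by $\Delta^{|V\setminus R|}$. We have
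$$\sum_{\boldsymbol\tau}\nu(\boldsymbol\tau)\le1,\qquad\nu(\boldsymbol\tau)\le\prod_{z\in Z}\mu(\tau_z). \tag{7}$$
The first inequality holds because the shape is connected. For the second, place the nodes of $Z$ first, in at most $\prod_z\Delta\mu(\tau_z)$ ways. Each remaining node then has at most $\Delta$ choices.

On the rows of this shape, our column of (4) equals $\Delta^{-(|R|-2)}\sum_yf_y$, where
$$f_y(\boldsymbol c)=\sum_{\boldsymbol\tau}\nu(\boldsymbol\tau)\,I_{\boldsymbol c}(\boldsymbol\tau),\qquad I_{\boldsymbol c}(\boldsymbol\tau)=\prod_{z\in Z}\mathbf 1[c_z\subseteq\tau_z].$$
The coefficients of the $f_y$ sum to at most one. It therefore suffices to bound the matrix whose columns are the vectors $f_y$, over all hosts and all $y$.

**Step 4: factorization.** Round each $\mu(\tau)\in[0,1]$ up to a multiple $\bar\mu(\tau)$ of $1/K$. Grouping the columns by $\bar\mu$ gives at most $(K+1)^K$ blocks. In one block, put $W(\boldsymbol\tau)=\prod_z\bar\mu(\tau_z)$. By (7), we have $\nu\le W$. On the support of $W$, we can thus write
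$$f_y(\boldsymbol c)=\big\langle\sqrt W\,I_{\boldsymbol c},\ \nu/\sqrt W\big\rangle.$$
The first vector depends only on the row, and the second only on the column. By (6) and (7),
$$\big\|\sqrt W I_{\boldsymbol c}\big\|_2^2=\prod_{z\in Z}\sum_{\tau\supseteq c_z}\bar\mu(\tau)\le2^m,\qquad\big\|\nu/\sqrt W\big\|_2^2\le\sum_{\boldsymbol\tau}\nu(\boldsymbol\tau)\le1.$$
By Lemma A.1(ii), the rows of one shape form a matrix of norm at most $2^{m/2}(K+1)^{K/2}$. Applying the lemma again, with the count (5), proves the theorem. ∎

*Proof of Corollary 4.7.* Every class in Table 1 contains all trees. Theorem 4.2 with $\eta=1/4$ and $r=\lfloor m/C\rfloor$ gives each of them price at least $q^{r/4}/C=2^{\Omega(m)}$ for $m\ge m_0$.

The first three classes have treewidth at most two, as fan-cactus graphs are outerplanar and parallel trees are subgraphs of series-parallel graphs (Anonymous, n.d., Appendix B.2). Theorem 4.5 bounds their prices by $2^{O(m)}$. For $m\ge k4^k$, every factor in Theorem 4.6 is $2^{O(m)}$, which gives the fourth row.

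For the last row, Theorem 4.5 gives
$$\log\gamma=\frac E2\log\frac43\pm O(m\log 2k),\qquad\frac{km}2\le E\le km.$$
This is $O(km)$ for all $k$, and $\Omega(km)$ once $k$ exceeds an absolute constant. For smaller $k$, the lower bound for trees applies. ∎
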